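# On the range and growth of the entropy of multi-step quantum processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entropy $S(X)=-\operatorname{tr}(X\log|X|)$ of the canonical hermitian state over time of an $n$-step quantum process, whose behavior for increasing $n$ was raised as a problem by Fullwood and Parzygnat. We show that it can grow exponentially in fixed dimension: an explicit stationary process on three qubits has entropy asymptotic to $-27\zeta(3)(6/5)^n/n^4$. We determine the largest possible base up to a constant factor. In dimension $d\ge3$ one has $|S|\le d^n\log d$, while for every sufficiently large $d$ some stationary process has $|S|\ge(cd)^n$ for infinitely many $n$, where $c>0$ is absolute. We also show that, when dimensions are unrestricted, any real numbers assigned to the nonempty sets of times are the marginal entropies of some process, provided the single-time values are positive. Hence every dimension-independent linear inequality for these entropies follows from non-negativity at single times.

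**Contents.** 1 Introduction · 2 Preliminaries · 3 A parametric family · 4 Growth of the entropy · 5 Entropy vectors · 6 An example on three qubits · 7 Concluding remarks · A Some technical results

## 1 Introduction

The entropies of a classical Markov chain $X_0\to\cdots\to X_n$ are tightly constrained. They are submodular, and for a stationary chain the joint entropy is an affine function of $n$. Much of this survives for quantum systems separated in space. Their entropies obey strong subadditivity [LR], and $n+1$ systems of dimension $d$ have entropy between $0$ and $(n+1)\log d$. Describing all the constraints on the entropies of subsystems is the entropy cone problem [Pi].

For quantum systems separated in time, the joint distribution is replaced by a *state over time*, or *pseudo-density matrix* [FJV]. This is a self-adjoint operator of unit trace which need not be positive. For an initial state followed by $n$ channels it is an iterated Jordan product [Fu1, LQDV], and Lie and Fullwood derived this multi-step form from the one-step form and two natural assumptions [LF]. Fullwood and Parzygnat [FP] assigned to a one-step process the entropy

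$$S(X)=-\operatorname{tr}(X\log|X|)$$

of its state over time. They proved that unitary evolution returns the von Neumann entropy of the input, and conjectured that $S$ is subadditive on states over time. They closed by asking how $S$ behaves on $n$-step processes as $n$ increases.

Subsequent work has mostly concerned one step. Wu, Parzygnat, Vedral and Fullwood [WPVF] bounded the associated mutual information for a maximally mixed qubit and two classes of channels. They also computed examples with three and four times, and observed that monotonicity can fail. Fullwood and Yang [FY] characterized $S$ axiomatically, and proved subadditivity for one-step processes with a qubit input. Other temporal entropies have better structural properties. Examples are the entropy rate of a process tensor [CBG] and the conditional entropy of [QES], which is strongly subadditive. A non-hermitian extension of $S$ is studied in [Fu2]. Our results concern only the hermitian state over time.

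In this work we answer the question about $n$-step processes in two ways.

First, the entropy need not be extensive. For every real $\lambda$ there is a stationary process, in a dimension depending on $\lambda$, whose conditional mutual information between times $0$ and $n$ is exactly $\frac16\lambda^n\log2$ (cf. Theorem 4.1). This happens although two steps of the channel erase the input completely. The largest exponential growth rate of $|S|$ in dimension $d$ lies between $cd$ and $d$ for all large $d$ (cf. Theorem 4.3). Exponential growth already occurs on three qubits (cf. Theorem 6.1).

Second, we determine the closure of the set of entropy vectors for every $n$, with dimensions unrestricted. Every vector with positive single-time entries is attained exactly (cf. Theorem 5.1). The case $n=1$ rules out the subadditivity conjecture of [FP]. The general case shows that no dimension-independent linear inequality involving joint entropies can replace it, for any number of times.

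Both results come from one family of channels. Its states over time split into orthogonal blocks, all but one of which are traceless. The entropy is linear under scaling of a traceless block, so it becomes a polynomial in the channel parameters, and we compute the top coefficient exactly. The blocks are labelled by symmetric and antisymmetric subspaces, an idea adapted from data hiding with Werner states [EW]. The three-qubit example uses a free-fermion operator of the kind studied by Baxter and Fendley [Ba, Fe]. Adjoining a classical label to mix entropy vectors is standard in the study of entropy cones [Pi].

Section 2 fixes the definitions, and Section 3 constructs the channels. Sections 4 and 5 prove the results on growth and on entropy vectors. Section 6 treats three qubits, and Section 7 lists what remains open. Two computations are deferred to Appendix A.

## 2 Preliminaries

All Hilbert spaces are finite-dimensional, logarithms are natural, and $[n]=\{1,\dots,n\}$. A *channel* is a completely positive trace-preserving map between matrix algebras $\mathbb M_d$. Identity tensor factors are often suppressed.

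**Definition 2.1.** Let $\eta(x)=-x\log|x|$, with $\eta(0)=0$. The ***entropy*** of a self-adjoint matrix $X$, of any trace, is $S(X)=\operatorname{tr}\eta(X)$.

**Lemma 2.2.** *Let $X$ and $Y$ be self-adjoint. Then the following statements hold.*

i. *If $XY=0$, then $S(X+Y)=S(X)+S(Y)$.*

ii. *$S(X\otimes Y)=S(X)\operatorname{tr}Y+S(Y)\operatorname{tr}X$. In particular, $S(\lambda X)=\lambda S(X)+\eta(\lambda)\operatorname{tr}X$ for $\lambda\in\mathbb R$.*

iii. *If $X$ anticommutes with a unitary, then $S(X)=0$.*

*Proof.* These follow, respectively, from $\eta(0)=0$, from $\eta(xy)=y\eta(x)+x\eta(y)$, and from $\eta(-x)=-\eta(x)$. ∎

The *channel state* of a linear map $\mathcal E$ is $\mathscr J[\mathcal E]=\sum_{i,j}E_{ij}\otimes\mathcal E(E_{ji})$. The map is completely positive if and only if the partial transpose of $\mathscr J[\mathcal E]$ is positive. We write $X\bullet Y=\frac12(XY+YX)$ and

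$$\operatorname{Jor}(X_1,\dots,X_n)=(\cdots(X_1\bullet X_2)\bullet\cdots)\bullet X_n.$$

**Definition 2.3.** An ***$n$-step process*** $P=(\rho,\mathcal E_1,\dots,\mathcal E_n)$ consists of a state $\rho\in\mathcal A_0$ and channels $\mathcal E_k:\mathcal A_{k-1}\to\mathcal A_k$. Its ***state over time*** is

$$\psi(P)=\operatorname{Jor}(\rho,\mathscr J[\mathcal E_1],\dots,\mathscr J[\mathcal E_n])\in\mathcal A_0\otimes\cdots\otimes\mathcal A_n,$$

and its ***entropy*** is $S(P)=S(\psi(P))$. For nonempty $T\subseteq\{0,\dots,n\}$, let $\psi_T$ be the marginal on the times in $T$, and let $s_T(P)=S(\psi_T)$. The ***entropy vector*** of $P$ is $s(P)=(s_T(P))_T$. The process is ***stationary*** if all $\mathcal E_k$ equal one channel $\mathcal E$ with $\mathcal E(\rho)=\rho$. Its entropy is then denoted $S_n(\rho,\mathcal E)$.

For $n=1$ this is the symmetric bloom of [FP]. Induction on $n$ gives the known formula

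$$\operatorname{tr}\big[\psi(P)(O_0\otimes\cdots\otimes O_n)\big]=\operatorname{tr}\big[O_n\,\mathcal E_n\big(O_{n-1}\bullet\cdots\mathcal E_1(O_0\bullet\rho)\cdots\big)\big].\tag{2.4}$$

Thus $\psi_T$ is the state over time of the *restricted process*, obtained by composing the channels between consecutive elements of $T$.

If $X_k$ and $X_l$ commute whenever $|k-l|\ge2$, then expanding the Jordan products gives

$$\operatorname{Jor}(X_1,\dots,X_n)=2^{1-n}\sum_{o\in\{+,-\}^{n-1}}X_o.\tag{2.5}$$

Here $X_o$ is the product of $X_1,\dots,X_n$ in any order in which $X_k$ stands to the left of $X_{k+1}$ exactly when $o_k=+$.

Given $n$-step processes $P_x$ and a probability distribution $p$, their *direct sum* acts at each time on the direct sum of their Hilbert spaces. Its initial state is $\bigoplus_xp_x\rho_x$. Its channels delete the off-diagonal blocks and act on block $x$ as in $P_x$.

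**Lemma 2.6.** *The direct sum $P$ satisfies $s_T(P)=H(p)+\sum_xp_xs_T(P_x)$ for every $T$, where $H$ is the Shannon entropy.*

*Proof.* Each channel state of $P$ is the orthogonal sum of those of the $P_x$. Hence $\psi_T(P)=\sum_xp_x\psi_T(P_x)$ is an orthogonal sum, and Lemma 2.2 applies. ∎

**Example 2.7** (An idle system). We have $\psi(\mathbf 1/d,\mathrm{id},\mathrm{id})=(C+C^{-1})/2d$, where $C$ cyclically permutes three tensor factors. The eigenvalues of $(C+C^{-1})/2$ are $1$ and $-\frac12$, the latter with multiplicity $\frac23(d^3-d)$. The entropy is therefore $\log d-\frac13(d^2-1)\log2$. In particular, multi-step entropy is not additive when processes are run in parallel.

## 3 A parametric family

**Notation 3.1.** For $m\ge1$ let $H_m=(\mathbb C^m)^{\otimes3}$, and let $\omega=e^{2\pi i/3}$. Now fix $m\ge2$. For $g\in\mathbb Z/3$, let $F_g$ be the operator on $H_m\otimes H_m$ that swaps the two $g$-th factors, and let $G_g=F_{g+1}F_{g+2}$. Set

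$$W=\sum_g(F_g+G_g),\qquad\Omega=\frac14\sum_g\omega^g(G_g-F_g).$$

On the joint eigenspaces of the $F_g$, these operators take the following values.

| Eigenvalues of $(F_0,F_1,F_2)$ | $W$ | $\Omega$ |
|---|---|---|
| no minus sign | $6$ | $0$ |
| one minus sign, in position $g$ | $0$ | $\omega^g$ |
| two minus signs | $-2$ | $0$ |
| three minus signs | $0$ | $0$ |

Thus $W\Omega=0$, and each of $1,\omega,\omega^2$ is an eigenvalue of $\Omega$ with multiplicity $\mu=m^3(m+1)^2(m-1)/8$. Both partial traces of $\Omega$ vanish, and both partial traces of $W$ equal $3m(m+1)\mathbf 1$. Put

$$w=\frac{W}{3m^4(m+1)},\qquad\alpha=\frac1{6m^4(m+1)},\qquad\kappa=3\mu\alpha=\frac{m^2-1}{16m},$$

so that $\operatorname{tr}w=1$. Finally, on $\mathbb C^4$ let $L=|1\rangle\langle0|+|2\rangle\langle2|$ and $R=|0\rangle\langle1|+|3\rangle\langle3|$. Then

$$RL=|0\rangle\langle0|,\qquad LR=|1\rangle\langle1|,\qquad RL^\dagger=L^\dagger R=0.\tag{3.2}$$

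**Definition 3.3.** For $\theta\in[-1,1]$, let $\mathcal G_\theta$ be the map on operators on $H_m\otimes\mathbb C^4$ with $\mathscr J[\mathcal G_\theta]=m^3(U+\theta V)$, where

$$U=\tfrac14\,w\otimes\mathbf 1\otimes\mathbf 1,\qquad V=\alpha\big(\Omega\otimes L\otimes R+\Omega^\dagger\otimes L^\dagger\otimes R^\dagger\big).$$

Here $w$ and $\Omega$ act on the input and output copies of $H_m$, while $L$ acts on the input $\mathbb C^4$ and $R$ on the output $\mathbb C^4$.

**Lemma 3.4.** *The following statements hold.*

i. *$\mathcal G_\theta$ is a unital channel.*

ii. *For all $X$ and $Y$,*
$$\mathcal G_\theta(m^{-3}\mathbf 1\otimes Y)=\operatorname{tr}(Y)\frac{\mathbf 1}{4m^3},\qquad\operatorname{tr}_{H_m}\mathcal G_\theta(X)=\operatorname{tr}(X)\frac{\mathbf 1}{4}.$$

iii. *$S(w)=-\frac14m\log3+O(\log m)$ as $m\to\infty$.*

*Proof.* *Items i and ii:* With $K_g=\omega^gL\otimes R+\omega^{-g}L^\dagger\otimes R^\dagger$, we have

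$$12m(m+1)\mathscr J[\mathcal G_\theta]=\sum_gF_g\otimes\Big(\mathbf 1-\frac\theta2K_g\Big)+\sum_gG_g\otimes\Big(\mathbf 1+\frac\theta2K_g\Big).$$

The partial transposes of $F_g$ and $G_g$ are positive. That of $K_g$ is self-adjoint with norm at most $2$. Hence $\mathcal G_\theta$ is completely positive. Item ii follows from the partial traces of $W$ and $\Omega$, and it implies unitality and trace preservation.

*Item iii:* Each of the eight joint eigenspaces has dimension $m^6/8+O(m^5)$, and $\eta(6)+3\eta(-2)=-6\log3$. Now use $S(w)=\log\operatorname{tr}W+S(W)/\operatorname{tr}W$. ∎

**Definition 3.5.** Fix integers $N,m_0,m_{n+1}\ge1$ and $m_1,\dots,m_n\ge2$, and let $\boldsymbol\theta\in[-1,1]^n$. The process $P(\boldsymbol\theta)$ has four registers at time $k$:

$$\mathsf{in}_k=H_{m_k},\qquad\mathsf{mem}_k=\mathbb C^4,\qquad\mathsf{out}_k=H_{m_{k+1}},\qquad\mathsf{idle}_k=\mathbb C^N.$$

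Its initial state is maximally mixed. Step $k$ does the following.

- It discards $\mathsf{in}_{k-1}$.
- It sends $\mathsf{out}_{k-1}\otimes\mathsf{mem}_{k-1}$ to $\mathsf{in}_k\otimes\mathsf{mem}_k$ by $\mathcal G_{\theta_k}$, with $m=m_k$.
- It sends $\mathsf{idle}_{k-1}$ to $\mathsf{idle}_k$ by the identity channel.
- It prepares $\mathsf{out}_k$ in the maximally mixed state.

We call $\mathsf{out}_{k-1}\otimes\mathsf{in}_k$ the ***$k$-th link***. A subscript $k$ on the objects above refers to step $k$.

Let $\Sigma_k$ swap $\mathsf{idle}_{k-1}$ and $\mathsf{idle}_k$, and let $\pi$ be the maximally mixed state of $\mathsf{in}_0\otimes\mathsf{out}_n$. Collecting the scalar factors and using multilinearity gives

$$\psi(P(\boldsymbol\theta))=\pi\otimes\sum_{I\subseteq[n]}\theta^IX_I,\qquad X_I=\frac1{4N}\operatorname{Jor}(Z^I_1\otimes\Sigma_1,\dots,Z^I_n\otimes\Sigma_n).\tag{3.6}$$

Here $\theta^I=\prod_{k\in I}\theta_k$, and $Z_k^I$ equals $V_k$ for $k\in I$ and $U_k$ otherwise.

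**Proposition 3.7.** *The following statements hold.*

i. *$S(P(\boldsymbol\theta))=S(\pi)+\sum_{I\subseteq[n]}\theta^IS(X_I)$.*

ii. *$S(X_{[n]})=\kappa_1\cdots\kappa_n\,\Phi_n(N)$, where*
$$\Phi_n(N)=\sum_{l=3,9,15,\dots}\frac{(-1)^{(l-1)/2}}{l^2-1}\,N^{\gcd(l,n+1)-1}.$$

iii. *$\Phi_n(1)=-\frac16\log2$.*

*Proof.* *Item i:* Only the $k$-th argument of $\operatorname{Jor}$ acts on the $k$-th link. It does so through $w_k$ if $k\notin I$, and through $\Omega_k$ or $\Omega_k^\dagger$ if $k\in I$. Since $W\Omega=0$, the $X_I$ have mutually orthogonal supports. Since $\operatorname{tr}\Omega=0$, each $X_I$ with $I\ne\emptyset$ is traceless. The claim follows from Lemma 2.2.

*Item ii:* Expand $X_{[n]}$ by (2.5), and split each $V_k$ into its undaggered and daggered terms. For $0<k<n$, exactly two factors act on $\mathsf{mem}_k$: one of $R,R^\dagger$ and one of $L,L^\dagger$. By (3.2) and its adjoint, their product vanishes if exactly one is daggered. So only the fully undaggered and fully daggered products survive.

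The undaggered product in the order $o$ is

$$Y_o=\Omega_1\otimes\cdots\otimes\Omega_n\otimes L\otimes\Pi_o\otimes R\otimes C_o.$$

Here $L$ acts on $\mathsf{mem}_0$ and $R$ on $\mathsf{mem}_n$. The operator $\Pi_o$ projects $\mathsf{mem}_k$, for $0<k<n$, onto $|0\rangle$ if $o_k=+$ and onto $|1\rangle$ if $o_k=-$. The operator $C_o$ is a product of $\Sigma_1,\dots,\Sigma_n$, each used once, so it permutes the idle registers by an $(n+1)$-cycle. The daggered product in the opposite order is $Y_o^\dagger$. Thus

$$X_{[n]}=\frac{\alpha_1\cdots\alpha_n}{4N\,2^{n-1}}\sum_o(Y_o+Y_o^\dagger).$$

The $\Pi_o$ are mutually orthogonal rank-one projections, so this is an orthogonal sum.

The decomposition $\mathbb C^4=\mathbb C^2\oplus\mathbb C|2\rangle\oplus\mathbb C|3\rangle$ reduces both $L$ and $R$. Apply it to $\mathsf{mem}_0$ and $\mathsf{mem}_n$. On any block in which one of these registers lies in $\mathbb C^2$, the operator $Y_o+Y_o^\dagger$ anticommutes with the Pauli $Z$ of that register. Such blocks have zero entropy. The only other nonzero block has $\mathsf{mem}_0=|2\rangle$ and $\mathsf{mem}_n=|3\rangle$, where $L=R=1$.

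The nonzero eigenvalues of $\Omega_1\otimes\cdots\otimes\Omega_n$ are $1,\omega,\omega^2$, each with multiplicity $\frac13\prod_k3\mu_k$. All the $C_o$ are conjugate to one cyclic shift $C$. Since $X_{[n]}$ is traceless, we obtain

$$S(X_{[n]})=\frac{\kappa_1\cdots\kappa_n}{12N}\sum_{e^{ix}}\ \sum_{g=0}^2\eta\big(2\cos(x+2\pi g/3)\big),\tag{3.8}$$

where $e^{ix}$ runs over the eigenvalues of $C$ with multiplicity. By Lemma A.1, the inner sum equals

$$12\sum_{l=3,9,15,\dots}\frac{(-1)^{(l-1)/2}}{l^2-1}\cos lx.$$

Finally, $\sum_{e^{ix}}\cos lx=\operatorname{tr}C^l=N^{\gcd(l,n+1)}$.

*Item iii:* For $N=1$, the double sum in (3.8) is $\eta(2)+2\eta(-1)=-2\log2$. ∎

## 4 Growth of the entropy

When all the $m_k$ are equal and all the $\theta_k$ are equal, the process $P(\boldsymbol\theta)$ is stationary. Without the idle register, its entropy has a closed form.

**Theorem 4.1.** *For every $\lambda\in\mathbb R$ there are a dimension $d$, a real number $a$, and a unital channel $\mathcal E$ on $\mathbb M_d$ with $\mathcal E^2(X)=\operatorname{tr}(X)\mathbf 1/d$, such that for all $n\ge0$*

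$$S_n(\mathbf 1/d,\mathcal E)=\log d+an-\frac{\log2}6\sum_{\ell=1}^n(n-\ell+1)\lambda^\ell.$$

*Proof.* Choose $m\ge2$ with $\kappa\ge|\lambda|$. Take $N=1$, all $m_k=m$, and all $\theta_k=\theta=\lambda/\kappa$. Let $\mathcal E$ be the resulting step, so that $d=4m^6$. After one step the register $\mathsf{out}$ is maximally mixed and uncorrelated with the rest. The formula for $\mathcal E^2$ therefore follows from Lemma 3.4(ii).

Each $U_k$ acts as a scalar on the memory registers. By (2.5), $X_I$ is therefore a tensor product with two kinds of factors:

- unit-trace operators, namely copies of $w$ and of $\mathbf 1/4$;
- one copy of the traceless operator $X_{[\ell]}$ for each maximal run of $\ell$ consecutive elements of $I$.

By Lemma 2.2(ii), $S(X_I)=0$ if $I$ has two or more runs. If $I$ is a single run of length $\ell$, then $\theta^IS(X_I)=-\frac16\lambda^\ell\log2$ by Proposition 3.7. There are $n-\ell+1$ such sets. Finally,

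$$S(\pi)+S(X_\emptyset)=\log d+n\big(S(w)+\log4\big),$$

which gives the result with $a=S(w)+\log4$. ∎

**Remark 4.2.** For $n\ge2$, the conditional mutual information between times $0$ and $n$, given the intermediate times, is

$$2S_{n-1}-S_{n-2}-S_n=\tfrac16\lambda^n\log2.$$

If $|\lambda|>1$, then $S_n\sim-\frac16\lambda^{n+2}(\lambda-1)^{-2}\log2$. For $\lambda<-1$ the entropy eventually alternates in sign. The mutual information $2S_n-S_{2n+1}$ between two adjacent blocks of $n+1$ times then tends to $-\infty$ exponentially.

In Theorem 4.1 the base is only of order $d^{1/6}$. The idle register raises it to the optimal order.

**Theorem 4.3.** *There are absolute constants $c>0$ and $d_0$ such that the following statements hold.*

i. *For $d\ge3$, every $n$-step process on $\mathbb M_d$ satisfies $|S(P)|\le d^n\log d$.*

ii. *For $d\ge d_0$ and every even $n\ge2$, there are $n$-step processes $P_\pm$ on $\mathbb M_d$ with $S(P_+)\ge(cd)^n$ and $S(P_-)\le-(cd)^n$.*

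iii. *For $d\ge d_0$, there are a channel $\mathcal E$ on $\mathbb M_d$ and a state $\rho=\mathcal E(\rho)$ such that $|S_n(\rho,\mathcal E)|\ge(cd)^n$ for infinitely many $n$.*

We first show that the series $\Phi_n(N)$ does not cancel.

**Lemma 4.4.** *If $n\ge2$ is even and $N\ge8$, then $|\Phi_n(N)|\ge N^n/\big(21(n+1)^2\big)$.*

*Proof.* Let $q=n+1$, which is odd. The indices $l$ divisible by $q$ are the odd multiples of $l_0=\operatorname{lcm}(3,q)\le3q$. Their terms form $N^n$ times an alternating series with decreasing terms. That series has absolute value at least

$$\frac1{l_0^2-1}-\frac1{9l_0^2-1}\ge\frac8{81q^2}.$$

Every other index has $\gcd(l,q)\le q/3$, and the sum of $1/(l^2-1)$ over odd $l\ge3$ is $\frac14$. Hence

$$N^{-n}|\Phi_n(N)|\ge\frac8{81q^2}-\frac14N^{-2q/3}\ge\frac8{81q^2}-4^{-q-1}\ge\frac4{81q^2},$$

where the last step uses $81q^2\le4^{q+2}$ for $q\ge3$. ∎

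*Proof of Theorem 4.3.* *Item i:* Every channel satisfies $\|\mathscr J[\mathcal E]\|_\infty\le1$ [FY, Lemma 2.7]. So each step does not increase the operator norm, and it multiplies the trace norm by at most $d$. The $d^{n+1}$ eigenvalues of $\psi(P)$ therefore lie in $[-1,1]$, and their absolute values have mean at most $1/d$. The function $\eta$ is non-negative and concave on $[0,1]$, and increasing on $[0,1/e]$. Hence $|S(P)|\le d^{n+1}\eta(1/d)=d^n\log d$.

For the remaining items, take all $m_k=m=600$, so that $\kappa>37$. Let

$$N=\lfloor d/(4m^6)\rfloor,\qquad B=6\log m+\log4+|S(w)|.$$

Choose $d_0$ so that $d\ge d_0$ implies $N\ge\max(8,2B)$. With $c=1/(8m^6)$ we then have $N\ge cd$. Lemma 2.6 with weights $(1,0)$ embeds our processes in dimension $d$ without changing their entropy or their stationarity. For even $n\ge2$, Proposition 3.7 and Lemma 4.4 give

$$|S(X_{[n]})|\ge\frac{(37N)^n}{21(n+1)^2}\ge6N^n.\tag{4.5}$$

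*Item ii:* Let $s_0=S(\pi)+S(X_\emptyset)$. The operator $X_\emptyset$ is the tensor product of $n$ copies of $w$, of $n+1$ copies of $\mathbf 1/4$, and of $D/N$, where $D=\operatorname{Jor}(\Sigma_1,\dots,\Sigma_n)$. The operator $D$ is a self-adjoint contraction of trace $N$ on a space of dimension $N^{n+1}$. Therefore

$$|S(D/N)|\le\log N+N^n/e\le N^n,\qquad|s_0|\le B(n+1)+N^n\le2N^n.$$

Let $\boldsymbol\theta$ be uniform on $\{\pm1\}^n$, and put $\xi=S(P(\boldsymbol\theta))-s_0$. By Proposition 3.7(i) and (4.5),

$$\mathbb E\,\xi=0,\qquad\mathbb E|\xi|\ge|\mathbb E\,\theta_1\cdots\theta_n\xi|=|S(X_{[n]})|\ge6N^n.$$

The positive and negative parts of $\xi$ thus both have mean at least $3N^n$. So $S(P(\boldsymbol\theta))$ takes a value at least $N^n$ and a value at most $-N^n$.

*Item iii:* The entropy $p_n(\theta)=S(P(\theta,\dots,\theta))$ of the stationary process is a polynomial in $\theta$. For even $n$ it has degree $n$ and leading coefficient $S(X_{[n]})$. For every $z\in\mathbb C$ we have $\frac12\int_{-1}^1\log|\theta-z|\,d\theta\ge-1$, the minimum being attained at $z=0$. Factoring $p_n$ gives

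$$\frac12\int_{-1}^1\frac{\log|p_n(\theta)|}n\,d\theta\ge\frac{\log|S(X_{[n]})|}n-1.$$

By item i, the integrands are bounded above uniformly in $n$. The reverse Fatou lemma along even $n$, together with (4.5), now gives

$$\frac12\int_{-1}^1\limsup_n\frac{\log|p_n(\theta)|}n\,d\theta\ge\log(37N)-1>\log N.$$

Hence some $\theta\in[-1,1]$ satisfies $|p_n(\theta)|\ge N^n$ for infinitely many $n$. ∎

## 5 Entropy vectors

We now fix $n\ge1$ and let the dimensions vary. The single-time entries of an entropy vector are von Neumann entropies, so they are non-negative. Up to closure, this is the only constraint.

**Theorem 5.1.** *Let $v=(v_T)_T$ be a real vector indexed by the nonempty subsets of $\{0,\dots,n\}$, with $v_{\{k\}}>0$ for every $k$. Then $v=s(P)$ for some $n$-step process $P$. Moreover, $P$ can be taken to be a direct sum of processes with maximally mixed initial states.*

**Corollary 5.2.** *The closure of the set of entropy vectors is $\{v: v_{\{k\}}\ge0\text{ for all }k\}$. Hence, if $f$ is continuous and $f(s(P))\ge0$ for all $n$-step processes in all dimensions, then $f\ge0$ on this whole set.*

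For $n=1$, the initial state of the process in Theorem 5.1 commutes with its channel state. That case therefore holds for every hermitian, classically reducible state over time function in the sense of [FP], including that of Leifer and Spekkens.

The proof of the theorem needs a link whose entropy has the opposite sign to that of $w$.

**Lemma 5.3.** *There are unital channels $\mathcal F_m$ on $\mathbb M_{m^4}$ and a constant $\beta>0$ such that $S_1(\mathbf 1/m^4,\mathcal F_m)=\beta m+O(\log m)$.*

*Proof.* On two copies of $(\mathbb C^m)^{\otimes4}$, let $F'_1,\dots,F'_4$ be the four swaps, and let

$$W'=F'_1+F'_2+F'_3+F'_4+F'_1F'_2F'_3F'_4.$$

Its partial transpose is positive, and both its partial traces equal $(4m^3+1)\mathbf 1$. So $W'/(4m^3+1)$ is the channel state of a unital channel $\mathcal F_m$, whose state over time is $W'/\operatorname{tr}W'$.

The sixteen joint eigenspaces of the swaps have dimension $m^8/16+O(m^7)$. The operator $W'$ equals $5$ on one of them, $1$ on ten, and $-3$ on five. The claim follows with $\beta=(15\log3-5\log5)/64$. ∎

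**Proposition 5.4.** *Suppose that $\Lambda(P)=\sum_Tc_Ts_T(P)$ is bounded below on the $n$-step processes with maximally mixed initial state. Then $c_T=0$ whenever $|T|\ge2$.*

*Proof.* Suppose not, and let $\mathscr C=\{T:c_T\ne0\}$. Choose $i<j$ with $j-i$ minimal such that some member of $\mathscr C$ contains both $i$ and $j$. Let $\mathscr C'$ consist of the members that contain both. By minimality, each $T\in\mathscr C'$ meets $[i,j]$ exactly in $\{i,j\}$, and each $T\in\mathscr C\setminus\mathscr C'$ meets $[i,j]$ in at most one point.

*Step 1: a sign constraint.* Consider a process whose algebra is $\mathbb C$ outside $[i,j]$. It is maximally mixed on $\mathbb M_{m^4}$ at time $i$, then undergoes $\mathcal F_m$, and then stays idle until time $j$. We have $s_T=\beta m+O(\log m)$ for $T\in\mathscr C'$, and $s_T=O(\log m)$ for $T\in\mathscr C\setminus\mathscr C'$. Letting $m\to\infty$ gives

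$$\sum_{T\in\mathscr C'}c_T\ge0.\tag{5.5}$$

*Step 2: a process adapted to one set.* Among the members of $\mathscr C'$ of largest cardinality, choose one whose elements have the smallest sum. Call it $T_*=\{t_0<\dots<t_r\}$. Then $(i,j)=(t_{b-1},t_b)$ for some $b\in[r]$. Define the *epochs* $E_0=[0,t_0]$ and $E_a=(t_{a-1},t_a]$ for $a\in[r]$.

Take the $r$-step process of Definition 3.5 with $N=m_0=m_{r+1}=1$, with $m_b=m$, and with $m_a=2$ for the other $a\in[r]$. Stretch it to $n$ steps as follows.

- Throughout $E_a$, the registers $\mathsf{in}_a$ and $\mathsf{mem}_a$ are present and evolve trivially.
- The register $\mathsf{out}_a$ is present only at time $t_a$, where it is adjoined in the maximally mixed state.
- The step leaving time $t_{a-1}$ discards $\mathsf{in}_{a-1}$ and applies $\mathcal G_{\theta_a}$.
- After time $t_r$ everything is discarded, and the algebra is $\mathbb C$.

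The initial state is maximally mixed, and the restriction to $T_*$ is the original $r$-step process.

Call link $a$ *visible* to $T$ if $t_{a-1}\in T$ and $T\cap E_a\ne\emptyset$. If $t_{a-1}\notin T$, then in (2.4) the register $\mathsf{out}_{a-1}$ enters $\mathcal G_{\theta_a}$ as a maximally mixed tensor factor. If $T\cap E_a=\emptyset$, then $\mathsf{in}_a$ is discarded without being observed. In either case, Lemma 3.4(ii) lets us replace $\mathcal G_{\theta_a}$ by the completely depolarizing channel without changing $\psi_T$. In particular, $\psi_T$ does not depend on $\theta_a$ unless link $a$ is visible to $T$.

*Step 3: an identity.* Fix the parameters $\theta_a$ with $a\ne b$.

For $T\in\mathscr C\setminus\mathscr C'$, link $b$ is not visible. The two registers of this link occur at most once in total among the times in $T$. After the replacement above, such an occurrence is a maximally mixed tensor factor of $\psi_T$, and the rest of $\psi_T$ does not depend on $m$. Hence $s_T=O(\log m)$.

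For $T\in\mathscr C'$, consider the restricted process. Each register of link $b$ occurs exactly once, and only the channel state of the step from $i$ to $j$ acts non-trivially on them. Hence

$$\psi_T=w_b\otimes A_T+\theta_b\alpha_b\big(\Omega_b\otimes B_T+\Omega_b^\dagger\otimes B_T^\dagger\big),$$

where $A_T$ and $B_T$ do not depend on $m$ or $\theta_b$, and $\operatorname{tr}A_T=1$. The two summands are orthogonal, and the second is traceless. Therefore

$$s_T=S(w_b)+S(A_T)+\theta_b\kappa_bx_T,\qquad x_T=\frac13\sum_{g=0}^2S\big(\omega^gB_T+\omega^{-g}B_T^\dagger\big).\tag{5.6}$$

Using Lemma 3.4(iii) and $\kappa_b=m/16+O(1)$, we find

$$\Lambda=m\Big(-\frac{\log3}4\sum_{T\in\mathscr C'}c_T+\frac{\theta_b}{16}\sum_{T\in\mathscr C'}c_Tx_T\Big)+O(\log m).$$

The coefficient of $m$ must be non-negative for both $\theta_b=1$ and $\theta_b=-1$. By (5.5), this forces

$$\sum_{T\in\mathscr C'}c_Tx_T=0\qquad\text{for all }(\theta_a)_{a\ne b}.\tag{5.7}$$

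*Step 4: isolating $T_*$.* Multiply (5.7) by $\prod_{a\ne b}\theta_a$, and average over $\theta_a=\pm1$ for $a\ne b$. By (5.6), $\theta_b\kappa_bx_T$ is the part of $s_T$ that is odd in $\theta_b$. So $x_T$ does not depend on $\theta_a$ when link $a$ is not visible to $T$, and such sets $T$ contribute zero.

If every link is visible to $T\in\mathscr C'$, then $T$ contains $t_0,\dots,t_{r-1}$ and some $t\in E_r$. By maximality of $|T_*|$, it has no other elements. Since $t\le t_r$, minimality of the sum gives $T=T_*$. By Proposition 3.7, the averaged identity is therefore

$$-\frac{\log2}6\,c_{T_*}\prod_{a\ne b}\kappa_a=0.$$

This contradicts $T_*\in\mathscr C$. ∎

*Proof of Theorem 5.1.* Let $\mathscr V$ be the set of entropy vectors of processes with maximally mixed initial state. Let $\mathscr U$ be the set of vectors with positive single-time entries.

We claim that $\mathscr U\subseteq\operatorname{conv}\mathscr V$. Otherwise there are $v\in\mathscr U$ and a nonzero linear functional $\Lambda$, with coefficients $c_T$, such that $\Lambda(v)\le\inf_{\mathscr V}\Lambda$. By Proposition 5.4, only the coefficients $c_{\{k\}}$ can be nonzero. They are non-negative, as one sees by placing a large maximally mixed state at time $k$ alone. Hence $\Lambda(v)>0$. But the trivial process, with algebra $\mathbb C$ at every time, has entropy vector $0$. This contradiction proves the claim.

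Now let $v\in\mathscr U$, and let $\mathbf e$ be the all-ones vector. Choose $\tau>0$ with $v-\tau\mathbf e\in\mathscr U$. Put $M=2^{n+1}$, and choose $\epsilon\in(0,1)$ so small that

$$H(\epsilon,1-\epsilon)+\epsilon\log M<\tau.$$

By the claim and Carathéodory's theorem, there are probability distributions $p,p'$ on $[M]$ and processes $P_x,P_x'$ with maximally mixed initial states such that

$$\frac v\epsilon=\sum_xp_xs(P_x),\qquad\frac{v-\tau\mathbf e}\epsilon=\sum_xp'_xs(P'_x).$$

For $u\in[0,1]$, form the direct sum of the $P_x$, the $P'_x$ and the trivial process, with weights $q(u)=\big(\epsilon(1-u)p,\ \epsilon up',\ 1-\epsilon\big)$. By Lemma 2.6, its entropy vector is

$$v+\big(H(q(u))-u\tau\big)\mathbf e.$$

The coefficient of $\mathbf e$ is continuous in $u$, non-negative at $u=0$, and negative at $u=1$. It therefore vanishes for some $u$, as desired. ∎

## 6 An example on three qubits

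The preceding constructions use large dimensions. We now give a small example, in which the exponential growth comes from a block of weight greater than one.

Let $\mathsf{in}$, $\mathsf{mem}$ and $\mathsf{out}$ be qubits, and omit the idle register. Let $\mathcal E$ be the step of Definition 3.5 with $\mathcal G_\theta$ replaced by the map $\mathcal G$ with

$$\mathscr J[\mathcal G]=\tfrac1{10}\big(\mathbf 1\otimes(\mathbf 1+h)+F\otimes(3\cdot\mathbf 1+h)\big).$$

Here $F$ swaps the two qubits of the link, and $h=Z\otimes X$ is a product of Pauli matrices on the input and output memory. The partial transpose of $\mathscr J[\mathcal G]$ is positive, and its partial traces over the input and over the output both equal $\mathbf 1$. Hence $\mathcal E$ is a unital channel on $\mathbb M_8$.

**Theorem 6.1.** *As $n\to\infty$,*

$$S_n(\mathbf 1/8,\mathcal E)\sim-27\,\zeta(3)\,\frac{(6/5)^n}{n^4}.$$

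*Proof.* Let $\sigma_\pm$ be the normalized projections onto the eigenspaces $F=\pm1$, and let $p=6/5$. Then

$$\tfrac12\mathscr J[\mathcal G]=p\,\sigma_+\otimes\tfrac12\big(\mathbf 1+\tfrac12h\big)+(1-p)\,\sigma_-\otimes\tfrac12\mathbf 1.$$

The operators $h_k=Z_{k-1}X_k$ on the memory qubits anticommute when their indices are adjacent, and commute otherwise. By (2.5), monomials containing two adjacent $h_k$ cancel in the Jordan product.

The state over time is thus $\pi$ tensored with an orthogonal sum over $I\subseteq[n]$. The summand for $I$ has $p\sigma_+$ on the links in $I$ and $(1-p)\sigma_-$ on the other links. On the memory it has the unit-trace operator

$$\gamma_I=2^{-n-1}\sum_M2^{-|M|}\prod_{k\in M}h_k,$$

where $M$ runs over the subsets of $I$ with no two consecutive elements. By Lemma 2.2,

$$S_n=\log4+nS\big(p\sigma_++(1-p)\sigma_-\big)+\sum_Ip^{|I|}(1-p)^{n-|I|}S(\gamma_I).$$

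Let $e_\ell=(\ell+1)\log2-S(\gamma_{[\ell]})$, where $\gamma_{[\ell]}$ is taken with $n=\ell$. Put $e_0=e_{-1}=0$ and $\delta_\ell=e_\ell-2e_{\ell-1}+e_{\ell-2}$, so that $e_\ell=\sum_{k=1}^\ell(\ell-k+1)\delta_k$. Since $\gamma_I$ factorizes over the maximal runs of $I$,

$$S(\gamma_I)=(n+1)\log2-\sum_{K\subseteq I}\delta_{|K|},$$

where $K$ runs over the nonempty intervals contained in $I$. The weights of the sets $I\supseteq K$ sum to $p^{|K|}$. Hence, for a constant $a$,

$$S_n=\log8+an-\sum_{\ell=1}^n(n-\ell+1)p^\ell\delta_\ell.$$

Lemma A.2 gives $\delta_\ell\sim\frac34\zeta(3)\ell^{-4}$. In particular, for large $n$ and $0\le j<n$, we have $|\delta_{n-j}/\delta_n|\le C(j+1)^4$ with $C$ constant. By dominated convergence, the last sum is asymptotic to

$$p^n\delta_n\sum_{j\ge0}(j+1)p^{-j}=36\,p^n\delta_n,$$

which proves the theorem. ∎

## 7 Concluding remarks

We have shown that the entropy of [FP] has no finite rate for general stationary processes, and that its largest exponential growth rate has order $d$. We have also shown that, up to closure, the entropy vectors obey only single-time non-negativity. Any extension of the known positive results to multi-step processes must therefore restrict the channels or make use of the dimension. The same applies to the suggestion in [FP] that the mutual information might measure proper time.

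Several questions remain open.

- We do not know whether exponential growth occurs for a single qubit. Our smallest example has dimension $8$.
- The constant $c$ in Theorem 4.3 is very small, and we have not tried to optimize it.
- Theorem 5.1 gives no useful bound on the dimensions required. It also does not say which vectors with a vanishing single-time entry are attained exactly.

## Appendix A Some technical results

Let $f(x)=\frac12(1+x)\log(1+x)+\frac12(1-x)\log(1-x)$ for $x\in[-1,1]$.

**Lemma A.1.** *For all real $x$,*

$$\eta(2\cos x)=-\cos x+4\sum_{l=3,5,7,\dots}\frac{(-1)^{(l-1)/2}}{l^2-1}\cos lx,$$

$$f(\cos x)=1-\log2+\sum_{k\ge1}\frac{\cos2kx}{k(4k^2-1)}.$$

*Proof.* We use the standard expansions, valid in $L^2$,

$$\log|2\cos x|=\sum_{k\ge1}\frac{(-1)^{k+1}}k\cos2kx,\qquad\log(1-\cos x)=-\log2-2\sum_{k\ge1}\frac{\cos kx}k.$$

Multiplying the first by $-2\cos x$ gives the first identity. Multiplying the second by $1-\cos x$ gives constant term $1-\log2$, and coefficient $2/(k(k^2-1))$ for $\cos kx$ when $k\ge2$. Averaging over $x$ and $x+\pi$ retains the even frequencies and gives the second identity. Both resulting series converge uniformly and both functions are continuous, so the identities hold pointwise. ∎

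**Lemma A.2.** *For $\ell\ge1$ and $q=\ell+2$, the numbers $e_\ell$ of Section 6 satisfy*

$$2e_\ell=(1-\log2)q-\log2+\sum_{k\ge1}\frac1{k(4k^2q^2-1)}.$$

*Consequently, $\delta_\ell\sim\frac34\zeta(3)\ell^{-4}$.*

*Proof.* We use the following form of Wick's theorem for fermionic Gaussian operators [Br]. Let $c_0,\dots,c_{2r-1}$ be anticommuting self-adjoint unitaries on $\mathbb C^{2^r}$. Let $\Gamma$ be a real antisymmetric matrix with eigenvalues $\pm i\nu_1,\dots,\pm i\nu_r$. Then the operator

$$\sum_{|K|\text{ even}}i^{|K|/2}\operatorname{Pf}(\Gamma_K)\,c_K$$

has eigenvalues $\prod_j(1\pm\nu_j)$. Here $c_K$ is the increasing product over $K$, and $\Gamma_K$ is the corresponding principal submatrix.

Take $2r\ge\ell+1$. The operators $ic_{k-1}c_k$, for $k\in[\ell]$, satisfy the same relations as the $h_k$. In both families, every nonempty product of distinct members is traceless. So corresponding polynomials have the same normalized moments, and hence the same normalized spectral distribution.

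Let $\Gamma_{k-1,k}=-\Gamma_{k,k-1}=\frac12$ for $k\in[\ell]$, with all other entries zero. Then $\operatorname{Pf}(\Gamma_K)=2^{-|K|/2}$ if $K$ is a disjoint union of pairs $\{k-1,k\}$ with $k\in[\ell]$, and it vanishes otherwise. The operator in Wick's theorem therefore corresponds to $2^{\ell+1}\gamma_{[\ell]}$.

Apart from additional zeros, the eigenvalues of $i\Gamma$ are $\cos(\pi j/q)$ for $1\le j\le q-1$. Hence

$$e_\ell=\sum_jf(\nu_j)=\frac12\sum_{j=0}^{q-1}f\big(\cos(\pi j/q)\big)-\frac12\log2.$$

Insert the second series of Lemma A.1. Only the terms with $q\mid k$ survive the sum over $j$, which gives the stated formula.

The last series in that formula equals $\sum_{j\ge1}\zeta(2j+1)(2q)^{-2j}$. Taking second differences in $q$ gives $\delta_\ell=\frac34\zeta(3)\ell^{-4}+O(\ell^{-5})$. ∎

## Bibliography

[Ba] R. J. Baxter, *A simple solvable $Z_N$ Hamiltonian*, Phys. Lett. A **140** (1989), 155–157.

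[Br] S. Bravyi, *Lagrangian representation for fermionic linear optics*, Quantum Inf. Comput. **5** (2005), 216–238.

[CBG] D. D. C. Chang, G. D. Berk and M. Gu, *How much randomness in a quantum process can be explained using memory?*, arXiv:2608.25878.

[EW] T. Eggeling and R. F. Werner, *Hiding classical data in multipartite quantum states*, Phys. Rev. Lett. **89** (2002), 097905.

[Fe] P. Fendley, *Free fermions in disguise*, J. Phys. A **52** (2019), 335002.

[FJV] J. F. Fitzsimons, J. A. Jones and V. Vedral, *Quantum correlations which imply causation*, Sci. Rep. **5** (2015), 18281.

[FP] J. Fullwood and A. J. Parzygnat, *On dynamical measures of quantum information*, arXiv:2306.01831.

[Fu1] J. Fullwood, *Quantum dynamics as a pseudo-density matrix*, Quantum **9** (2025), 1719.

[Fu2] J. Fullwood, *On spacetime quantum states*, arXiv:2611.40134.

[FY] J. Fullwood and B. Yang, *On the entropy of a pseudo-density matrix*, arXiv:2608.28946.

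[LF] S. H. Lie and J. Fullwood, *Multipartite quantum states over time from two fundamental assumptions*, arXiv:2410.22630.

[LQDV] X. Liu, Y. Qiu, O. Dahlsten and V. Vedral, *Quantum causal inference with extremely light touch*, npj Quantum Inf. **11** (2025), arXiv:2303.10544.

[LR] E. H. Lieb and M. B. Ruskai, *Proof of the strong subadditivity of quantum-mechanical entropy*, J. Math. Phys. **14** (1973), 1938–1941.

[Pi] N. Pippenger, *The inequalities of quantum information theory*, IEEE Trans. Inf. Theory **49** (2003), 773–789.

[QES] *Quantum entropies in spacetime*, arXiv:2612.45413.

[WPVF] Z. Wu, A. J. Parzygnat, V. Vedral and J. Fullwood, *Quantum mutual information in time*, New J. Phys. **27** (2025), 064504.
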